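\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bigO}[1]{\mathcal{O}(#1)}
\newcommand{\pe}{\mathrel{{+}{=}}}
\newcommand{\me}{\mathrel{{-}{=}}}
\newcommand{\MUL}{\textnormal{\textbf{MUL}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Jac}{Jac}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Over-place matrix-vector products over infinite fields:\\
lower bounds from the determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dumas and Grenet showed that any bilinear formula can be accumulated in place
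with no additional multiplication, if the inputs may be modified and then
restored. We ask whether the same holds when the product must overwrite one of
its factors, as in $v\gets Av$. The answer is negative for algebraic algorithms
over any infinite field, even with divisions, tests and unlimited catalytic
memory. In this setting, we first show that an algorithm that overwrites $x$ by
$\Phi(x)$ with $\bigO{1}$ work registers can be turned into a program for the
Jacobian determinant of $\Phi$, at the same cost up to a constant factor.
Together with a matching algorithm, this shows that the dense product
$v\gets Av$, with $\bigO{1}$ work registers and $A$ restored, has the same
exponent $\omega$ as the product of two matrices. We then give an explicit
$n\times n$ pattern with at most three entries per row for which $v\gets Av$,
with $s$ work registers and $A$ restored, requires
$\Omega(n\log n/\log(s+2))$ multiplications or divisions. Accumulating the same
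product takes $3n$.
\end{abstract}

\section{Introduction}

A program that has no spare memory can store a product in two ways. It can add
it to a third operand, $c\pe Av$, or write it over one of the factors,
$v\gets Av$. Dumas and Grenet~\cite{DG24a} call these operations
\emph{accumulating} and \emph{over-place}. In their model, an algorithm may use
its other inputs as scratch space if it restores them. They show that every
bilinear formula with $t$ multiplications then has an in-place accumulating
version with $t$ multiplications.

Over-place products are understood in special cases. They are easy for
triangular matrices, and fast algorithms exist for triangular Toeplitz
matrices~\cite{DG24b}. A matrix known in advance can be factored once and for
all~\cite{BGT14}, as is done in~\cite[\S5.1]{DG24a} for $2\times2$ constants.
When $A$ is part of the input, one can still factor it, apply the factors, and
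multiply them back. But this spends a Gaussian elimination on a single
matrix-vector product. Can that be avoided? More generally, does every bilinear
product $v\gets L(b)v$ have an over-place version that is about as cheap as its
accumulating version?

We answer both questions negatively, for algebraic algorithms over an infinite
field that restore $A$ and use $s$ additional work registers.
\begin{itemize}
\item An over-place algorithm with $T$ operations yields a straight-line
program with $\bigO{(s+1)^2T}$ operations for the Jacobian determinant of the
map it computes (Theorem~\ref{thm:jac}). For $v\gets Av$, this is $\det A$.
\item For a dense $n\times n$ matrix and $s\le\sqrt n$, the product $v\gets Av$
requires $\Omega(n^\omega/(s+1))$ multiplications or divisions, where $\omega$
is the exponent of matrix multiplication (Theorem~\ref{thm:dense}). Every
exponent above $\omega$ is reached with $s=\bigO{1}$, singular matrices
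included (Theorem~\ref{thm:upper}).
\item For an explicit pattern with at most three entries per row, it requires
$\Omega(n\log n/\log(s+2))$ multiplications or divisions
(Theorem~\ref{thm:sparse}). Linear time thus needs $n^{\Omega(1)}$ work
registers.
\end{itemize}
The dense bound separates the two operations only if $\omega>2$. The sparse
bound separates them with no unproved hypothesis. Both remain true if the
algorithm may borrow any number of full registers and restore them, as in
catalytic computation~\cite{BCKLS14}.

The closest work that we know of is by Cook, Ghentiyala, Mertz, Pyne and
Sheffield~\cite{CGMPS25}, in a Boolean model. They compute $v\gets Av$ over
small finite fields with logarithmic work space and catalytic memory. They also
prove that a permutation computed in place can be inverted in polynomial time
on average, which gives impossibility results under cryptographic assumptions.
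That argument does not separate polynomial running times. Morrison Orozco,
Sheffield and Williams~\cite{MSW26} show that catalytic memory defeats the
classical time-space lower bounds for sorting, Fourier transforms and matrix
products. Their own lower bound for catalytic algorithms needs an output that
is written in a single pass, whereas all our registers can be read and written
freely.

Our starting point comes from automatic differentiation. With no work register,
the Jacobian of a program is a product of elementary matrices. Its determinant
and its inverse are then cheap to use, which is exploited in normalizing
flows~\cite{DSB17} and in Newton's method~\cite{Gri90,Nau24,PS24}. Temporaries
are handled in~\cite{PS24} by cutting the program at the points where the
number of live variables returns to its initial value. A lower bound cannot
assume that such points exist, so we need an argument that allows erasures
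anywhere.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:jac} contains the
general reduction. Dense matrices are treated in Section~\ref{sec:dense} and
sparse ones in Section~\ref{sec:sparse}.

\section{Computational model}\label{sec:model}

We use the algebraic RAM of~\cite{DG24a} over a field $\F$. Its algebraic
registers consist of $N$ \emph{data registers} and $s$ \emph{work registers}.
The arithmetic instructions are
\[
r_i\gets\alpha r_j+\beta r_k+\gamma,\qquad r_i\gets r_jr_k,\qquad
r_i\gets r_j/r_k,
\]
where $\alpha,\beta,\gamma\in\F$ are constants and the indices may coincide. An
instruction of the last two kinds counts as one \MUL. A compound instruction
such as $c\pe ab$ is simulated with one work register. The machine may also
branch on zero tests and compute with pointers. We assume that the worst-case
running time is finite for each input size, so that an algorithm unfolds into a
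finite binary tree. We write $T$ and $M$ for its worst-case numbers of
arithmetic instructions and of \MUL.

An algorithm computes a polynomial map $\Phi:\F^N\to\F^N$ \emph{over-place} if,
started with any $x\in\F^N$ in the data registers and zero in the work
registers, it ends with $\Phi(x)$ in the data registers. The final content of
the work registers is irrelevant. Throughout the paper, $v\gets Av$ means
\[
\Phi(A,u,v)=(A,u,Av),
\]
where $u$ is a vector of catalytic registers, of any length. Only the entries of
$A$ that belong to its prescribed pattern are stored.

Our lower bounds assume that $\F$ is infinite, of any characteristic. They
charge nothing for tests and pointers, and they hold for non-uniform
algorithms. They apply to an algorithm written for a finite field if it remains
correct, with the same costs, over the algebraic closure. They say nothing about
algorithms that rely on the identity $x^q=x$.

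\begin{lemma}\label{lem:path}
If $\F$ is infinite, some path of any over-place algorithm for $\Phi$ is a
straight-line program that computes $\Phi$ over-place in the field
$\F(x)=\F(x_1,\dots,x_N)$.
\end{lemma}
\begin{proof}
Finitely many hypersurfaces cannot cover $\F^N$, so some path is followed by a
Zariski dense set of inputs. Run this path on indeterminates. By induction,
each register holds a rational function that gives its actual content for all
those inputs outside some hypersurface. Hence no divisor is the zero function,
and the data registers end with $\Phi$.
\end{proof}

The auxiliary programs built in our proofs have unrestricted memory. We apply
to them four classical results, which can all be found
in~\cite[Chapters 7, 8 and 15]{BCS97}. The degree of a closed subset of an
affine space is the sum of the degrees of its irreducible components.
\begin{description}
\item[Derivative inequality~\cite{BS83}.] If a rational function is computed
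with $L$ \MUL, then all its first partial derivatives are computed together
with $3L$ \MUL.
\item[Degree bound~\cite{Str73}.] Over an algebraically closed field, the
closure of the graph of a rational map computed with $L$ \MUL{} has degree at
most $2^L$.
\item[B\'ezout inequality~\cite{Hei83}.] Closed subsets $V,V'$ of an affine
space over an algebraically closed field satisfy
$\deg(V\cap V')\le\deg V\cdot\deg V'$.
\item[Bini's theorem~\cite{Bin80}.] Suppose that a tensor with entries in
$\F[\eps]$ has rank $R$ over $\F(\eps)$, and that its value at $\eps=0$ is the
tensor of $h\times h$ matrix multiplication, with $h\ge2$. Then
$h^\omega\le R$, where $\omega$ is the exponent over $\F$.
\end{description}

\section{Over-place programs and Jacobian determinants}\label{sec:jac}

Every instruction creates one value and destroys another. It also gives a
linear relation between the differentials of at most three values. We sort the
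relations by the time at which they are created and the values by the time at
which they are destroyed. The matrix of the relations then becomes almost
triangular. Call a square matrix $H$ \emph{$s$-Hessenberg} if $H_{ij}=0$
whenever $i>j+s$.

\begin{example}
Let $a,b,c,d$ be constants, and consider
$(x_1,x_2)\gets(ax_1+bx_2,\,cx_1+dx_2)$. The program
of~\cite[\S5.1]{DG24a} has no work register. It scales $x_1$ by $a$ and $x_2$
by $d-ca^{-1}b$, so the determinant is the product of its scalings. With a work
register $t$, one can instead run
\[
t\gets cx_1;\qquad x_1\gets ax_1+bx_2;\qquad x_2\gets dx_2+t,
\]
in which no determinant is visible. Take one row for the initialization $t=0$
and one for each instruction. Take one column for each of the overwritten values
of $t$, $x_1$, $x_2$, and one for the final value of $t$. The result is
$1$-Hessenberg, and
\[
\det\begin{bmatrix}1&0&0&0\\0&-c&0&1\\0&-a&-b&0\\0&0&-d&-1\end{bmatrix}=ad-bc.
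\]
\end{example}

\begin{lemma}\label{lem:hess}
Let a straight-line program compute $\Phi$ over-place with $s$ work registers
and $T$ instructions, $M$ of which are \MUL. There is an $s$-Hessenberg matrix
$H$ of order $T+s$ over $\F(x)$, with at most three nonzero entries per row,
such that
\[\det H=\pm\det\Jac\Phi.\]
At most $2M$ entries of $H$ lie outside $\F$. They can be computed with
$\bigO{T}$ operations, at most $3M$ of which are \MUL.
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_{N+s}$ be the initial contents of the registers, data
registers first, and let $w_{N+s+t}$ be the result of instruction $t$. We
distinguish these values by their indices, even when they are equal as
functions. Define a matrix $R$ with $s+T$ rows and one column per value. For
$i\le s$, row $i$ expresses $\mathrm{d}w_{N+i}=0$. If instruction $t$ has
operands $w_j,w_k$ and result $w$, then row $s+t$ expresses
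\[
\mathrm{d}w-p\,\mathrm{d}w_j-q\,\mathrm{d}w_k=0,
\]
where $(p,q)$ is $(\alpha,\beta)$, $(w_k,w_j)$ or $(1/w_k,-w/w_k)$ according to
the kind of instruction. The claims on the number and the cost of the entries
hold for $R$. Its last $s+T$ columns form a unit lower triangular matrix $R_1$.

Let $Z=(\partial w_i/\partial x_j)$. Its first $N$ rows form the identity, and
$RZ=0$. Let $P$ be the $0/1$ matrix that selects the final values of the $N$
data registers, so that $PZ=\Jac\Phi$. Complete $Z$ to a unit lower triangular
matrix $Z'$ by appending the last $s+T$ standard basis vectors. Then
\[
\begin{bmatrix}P\\R\end{bmatrix}Z'
=\begin{bmatrix}\Jac\Phi&*\\0&R_1\end{bmatrix}.
\]
Expanding along the rows of $P$ gives $\det\Jac\Phi=\pm\det H$, where $H$
consists of the columns of $R$ that $P$ does not select.

These columns correspond to the $T$ overwritten values and to the $s$ final
values of the work registers. Put the value overwritten by instruction $t$ in
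column $t$, and the final values last. The value in column $t$ occurs in no
instruction after the $t$-th, so this column vanishes below row $s+t$.
\end{proof}

The order of $H$ does not depend on $N$. This is why catalytic registers will be
of no help.

Ordinary elimination on $H$ may fill its upper triangle, and the classical
recurrence for Hessenberg determinants needs nonzero entries on the lowest
diagonal, which erasures can destroy. We use instead the pivoting rule of the
persistence algorithm~\cite{ELZ02}.

\begin{lemma}\label{lem:hessdet}
Let $H$ be an $s$-Hessenberg matrix over a field, with $e$ nonzero entries.
Then $\det H$ is obtained from these entries by $\bigO{(s+1)^2e}$ arithmetic
operations.
\end{lemma}
\begin{proof}
We may assume that $H$ is nonsingular, so that its order $\nu$ is at most $e$.
For $c=1,\dots,\nu$, we add to column $c$ a combination of the previous columns
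to get a vector $h_c$ that vanishes at positions $p_1,\dots,p_{c-1}$. We let
$p_c$ be the last nonzero position of $h_c$. Then
$\det H=\pm\prod_c(h_c)_{p_c}$. The support of $h_c$ lies in
\[
\mathcal A_c=\{1,\dots,\min(c+s,\nu)\}\setminus\{p_1,\dots,p_{c-1}\},
\]
which has at most $s+1$ elements.

To compute $h_c$, we reduce each nonzero entry of column $c$ separately and add
the results. Start from the vector whose only nonzero entry is $H_{ic}$, at
position $i$. As long as its support contains some $p_b$ with $b<c$, cancel the
largest such position with a multiple of $h_b$. The cancelled positions strictly
decrease.

Let $a=\max(1,i-s)$. We claim that the support stays in $\mathcal A_a$. This
holds at the start, because $p_b\le b+s<i$ for $b<a$. If $p_b\in\mathcal A_a$
is cancelled, then $b\ge a$. So $h_b$ vanishes at $p_1,\dots,p_{a-1}$ and beyond
$p_b$, and its support lies in $\mathcal A_a$. This proves the claim. Each entry
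therefore needs at most $s+1$ cancellations, each of cost $\bigO{s+1}$.
\end{proof}

\begin{theorem}\label{thm:jac}
Let $\F$ be infinite. If $\Phi$ is computed over-place with $s$ work registers
and $T$ arithmetic operations, then $\det\Jac\Phi$ is computed by a
straight-line program with $\bigO{(s+1)^2T}$ operations.
\end{theorem}
\begin{proof}
Take the path of Lemma~\ref{lem:path} and discard the work registers that it
never mentions, so that $s\le3T$. The matrix $H$ of Lemma~\ref{lem:hess} then
has $\bigO{T}$ nonzero entries. Apply Lemma~\ref{lem:hessdet} over $\F(x)$. The
pivots depend only on which rational functions are zero, so the operations form
a fixed straight-line program.
\end{proof}

\begin{corollary}\label{cor:bilin}
Let $\F$ be infinite and let $L(b)$ be a square matrix of polynomials in $b$. If
$v\gets L(b)v$ is computed over-place with $T$ operations, $\bigO{1}$ work
registers and any number of catalytic registers, and $b$ is restored, then
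$\det L(b)$ has a straight-line program with $\bigO{T}$ operations.
\end{corollary}
\begin{proof}
The Jacobian of $(b,u,v)\mapsto(b,u,L(b)v)$ is block triangular, with diagonal
blocks $I$, $I$ and $L(b)$.
\end{proof}

\begin{remark}
Under the same assumptions, an over-place product $a\gets ab\bmod P$ modulo a
monic polynomial costs at least a constant fraction of the resultant of $P$ and
$b$. Likewise, an over-place Toeplitz product costs at least a constant fraction
of a Toeplitz determinant. For the triangular Toeplitz matrices
of~\cite{DG24b}, the determinant is a power of one entry and gives no
obstruction.
\end{remark}

For a better dependence on $s$, we perturb $H$. Let $\eps$ be a new
indeterminate and add it to the entries $(s+t,t)$, for $1\le t\le T$. This gives
\begin{equation}\label{eq:blocks}
H_\eps=\begin{bmatrix}B&C\\U&D\end{bmatrix},\qquad
f=\det H_\eps\in\F(x)[\eps],\qquad f|_{\eps=0}=\pm\det\Jac\Phi,
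\end{equation}
where $C$ has order $s$ and $U$ is upper triangular of order $T$. The diagonal
of $U$ now has no zero. We call \emph{variable} the at most $2M$ positions at
which the entry of $H$ lies outside $\F$. All other entries of $H_\eps$ are
constants of the field $\F(\eps)$.

\section{Over-place dense matrix-vector multiplication}\label{sec:dense}

\subsection{A lower bound of exponent $\omega$}

The determinant has exponent $\omega$~\cite{BS83}, so
Corollary~\ref{cor:bilin} already bounds the exponent of $v\gets Av$ from below.
To get a sharper statement, we use the following standard consequence of the
derivative inequality.

\begin{lemma}\label{lem:third}
Let $f$ be a rational function computed with $L$ \MUL. For all $x^0$ outside
some hypersurface, the trilinear form
$(\xi,\eta,\zeta)\mapsto\partial_\xi\partial_\eta\partial_\zeta f(x^0)$ has rank
at most $6L$.
\end{lemma}
\begin{proof}
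Take a program with $3L$ \MUL{} for the partial derivatives of $f$, and a point
$x^0$ at which none of its divisors vanishes. For a value $w$ of this program,
let $w'$ and $w''$ be its first and second differentials at $x^0$. If $w=ab$,
then
\[
w''=b(x^0)\,a''+a(x^0)\,b''+a'\otimes b'+b'\otimes a'.
\]
If $w=a/b$, apply this identity to $a=wb$ and solve for $w''$. By induction,
every $w''$ lies in the span of $6L$ fixed bilinear forms of rank at most one.
The slices $(\partial f/\partial x_i)''$ of the trilinear form are among these
$w''$.
\end{proof}

\begin{theorem}\label{thm:dense}
Let $\F$ be infinite. Any over-place algorithm for $v\gets Av$ on dense
$n\times n$ matrices, with $s\le\sqrt n$ work registers and any number of
catalytic registers, performs $\Omega(n^\omega/(s+1))$ \MUL.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:path} and~\ref{lem:hess}. By~\eqref{eq:blocks},
\[
f=\pm\det U\cdot\det(C-BU^{-1}D),\qquad f|_{\eps=0}=\pm\det A.
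\]
We count the \MUL{} needed for $f$ over $\F(\eps)$. The variable entries cost
$3M$, and $\det U$ costs at most $2M$. When $C-BU^{-1}D$ is formed by back
substitution, each variable entry is used in at most $s$ \MUL. The last
determinant costs $\bigO{s^3}$. The total is $L\le(2s+5)M+\bigO{s^3}$.

Since $\F$ is infinite, we can choose $x^0=(A_0,u_0,v_0)\in\F^N$ such that
Lemma~\ref{lem:third} applies, $A_0$ is invertible, and the coefficients of $f$
as a polynomial in $\eps$ are defined at $x^0$. Let $h=\lfloor n/3\rfloor$. For
$h\times h$ matrices $X,Y,Z$, we have
\[
\det\begin{bmatrix}I&X&0\\0&I&Y\\Z&0&I\end{bmatrix}=\det(I+XYZ),
\]
whose trilinear part is $\tr(XYZ)$. Pad this matrix with an identity block to
order $n$, and multiply it by $A_0$ on the left. Then $X$, $Y$, $Z$ parametrize
three spaces of directions at $x^0$. Restrict $\xi$, $\eta$, $\zeta$ to these
spaces. We get a tensor with entries in $\F[\eps]$, of rank at most $6L$ over
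$\F(\eps)$, whose value at $\eps=0$ is $\pm\det A_0\cdot\tr(XYZ)$. Bini's
theorem gives
\[
h^\omega\le6(2s+5)M+\bigO{n^{3/2}},
\]
and the last term is negligible because $\omega\ge2$.
\end{proof}

\subsection{A matching algorithm for all matrices}

In this subsection, $\F$ is any field. Fix a bilinear formula that multiplies
$q\times q$ matrices with $q^\theta$ products, where $2<\theta\le3$. We apply
\cite[Theorem~3]{DG24a} to it recursively, and treat leftover rows and columns
classically. This computes $Z\pe XY$ or $Z\me XY$ on disjoint blocks, with
$\bigO{1}$ work registers and a call stack of logarithmic depth. If the
dimensions are $a,b,c$, with minimum $d$, we cut them into pieces of size
between $d$ and $2d$, and the cost is $\bigO{abc\,d^{\theta-3}}$.

For a unit upper triangular matrix $U$ of order $d$, the update
$X\gets XU^{-1}$ reduces to
\[
X_1\gets X_1U_{11}^{-1};\qquad X_2\me X_1U_{12};\qquad X_2\gets X_2U_{22}^{-1}.
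\]
If $X$ has $e\ge d-1$ rows, this costs $\bigO{ed^{\theta-1}}$. It accesses only
the entries of $U$ above the diagonal, and it can be undone at the same cost.

We use these routines in the recursive elimination of Bunch and
Hopcroft~\cite{BH74}; see also~\cite{DG26} for in-place routines built on
accumulation. The one difficulty is that there is no room for the $n$ pointers
of a permutation. So we repair a zero pivot by adding a later column, and we
leave the zero in the array as a marker. If the added column is that of the
\emph{last} nonzero entry of the row, it can always be found again.

Let $W$ be the array that initially holds $A$. Row $i$ is \emph{exceptional} if
$W_{ii}=0$ and $W_{ij}\ne0$ for some $j>i$. In that case, $j(i)$ denotes the
largest such $j$. Let $d_i=1$ if row $i$ is exceptional and $d_i=W_{ii}$
otherwise. These quantities are recomputed by scanning the row whenever they are
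needed. In Algorithm~\ref{alg:mv} and its analysis, $U$ is the unit upper
triangular matrix that agrees with $W$ above the diagonal.

\begin{algorithm}[htbp]
\caption{Over-place matrix-vector multiplication.}\label{alg:mv}
\begin{algorithmic}[1]
\Require $A\in\F^{n\times n}$ stored in $W$, and $v\in\F^n$.
\Ensure $v\gets Av$, with $W$ restored.
\State \Call{Factor}{$1,n$}
\State\label{l:Q} for $i=1,\dots,n$: if row $i$ is exceptional,
  $v_{j(i)}\me v_i/W_{i,j(i)}$
\State\label{l:U} for $i=1,\dots,n$: $v_i\pe\sum_{j>i}W_{ij}v_j$
\State\label{l:L} for $i=n,\dots,1$: $v_i\gets d_iv_i+\sum_{j<i}W_{ij}v_j$
\State\label{l:undo} undo the steps of \Call{Factor}{$1,n$} in reverse order
\Statex
\Procedure{Factor}{$a,b$}
\If{$a<b$}
  \State $m=\lfloor(a+b)/2\rfloor$; $I=[a,m]$; $J=[m+1,b]$; $K=[m+1,n]$
  \State \Call{Factor}{$a,m$}
  \State\label{l:block} $W_{JI}\gets W_{JI}U_{II}^{-1}$;\quad
    $W_{JK}\me W_{JI}W_{IK}$
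  \State \Call{Factor}{$m+1,b$}
\ElsIf{$W_{aa}\ne0$}
  \State\label{l:scale} for $j>a$: $W_{aj}\gets W_{aj}/W_{aa}$
\ElsIf{row $a$ is exceptional}
  \State\label{l:col} for $k\in[1,n]\setminus\{a\}$:
    $W_{ka}\pe W_{k,j(a)}/W_{a,j(a)}$
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Over any field, and for every matrix $A$, Algorithm~\ref{alg:mv} computes
$v\gets Av$ over-place in time $\bigO{n^\theta}$. It uses $\bigO{1}$ work
registers, $\bigO{\log n}$ pointers and no catalytic register.
\end{theorem}
\begin{proof}
Say that row $i$ is \emph{processed} once \textsc{Factor}$(i,i)$ has run. That
call changes neither $W_{ii}$ nor the zero pattern of the row. Afterwards the
row is changed only by line~\ref{l:col} with $a>i$, which adds to $W_{ia}$ a
multiple of an entry further to the right. This preserves the position and the
value of the last nonzero entry to the right of the diagonal, or the absence of
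such an entry. Hence being exceptional, $j(i)$, $W_{i,j(i)}$ and $d_i$ no longer
change.

Let $Q_i$ be the elementary matrix that, acting on the right, adds column $j(i)$
divided by $W_{i,j(i)}$ to column $i$. If row $i$ is not exceptional, let $Q_i$
be the identity. Let $Q=Q_1Q_2\cdots$ be the product over the processed rows.
Write $u_j$ for row $j$ of $U$ and $e_j$ for the standard row vectors. We
maintain the following invariant on row $k$ of $AQ$:
\[
(AQ)_k=\begin{cases}
\sum_{j<k}W_{kj}u_j+d_ku_k&\text{if row $k$ is processed,}\\[2pt]
\sum_{j\le\tau_k}W_{kj}u_j+\sum_{j>\tau_k}W_{kj}e_j&\text{otherwise.}
\end{cases}
\]
Here $\tau_k$ is at most the number of processed rows, and is initially $0$. On
entry to \textsc{Factor}$(a,b)$, the processed rows are $1,\dots,a-1$, and
$\tau_k=a-1$ for $a\le k\le b$.

Line~\ref{l:block} rewrites the second sum, for $k\in J$, in terms of the $u_j$
with $j\in I$ and the $e_j$ with $j\in K$. It thus raises $\tau_k$ to $m$. In
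\textsc{Factor}$(a,a)$, if row $a$ is not exceptional, its second sum equals
$d_au_a$, either by line~\ref{l:scale} or because it is zero. If row $a$ is
exceptional, multiply all the identities by $Q_a$. Line~\ref{l:col} applies
exactly this operation to the $u_k$ with $k<a$ and to the second sums of the
rows $k>a$. The second sum of row $a$ gains the term $e_a$ and becomes $u_a$.
The invariant is preserved in all cases.

At the end, $AQ=LU$, where $L$ is lower triangular with diagonal $(d_i)$ and
agrees with $W$ below the diagonal. Lines~\ref{l:Q}, \ref{l:U} and~\ref{l:L}
apply $Q^{-1}$, $U$ and $L$ to $v$, which gives $Av$. Line~\ref{l:undo} is
possible because lines~\ref{l:block}, \ref{l:scale} and~\ref{l:col} are
invertible, and because the case taken by \textsc{Factor}$(a,a)$ can be read
from row $a$ after the call.

The cost of \textsc{Factor} on $d$ rows satisfies $C(1)=\bigO{n}$ and
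$C(d)=C(\lceil d/2\rceil)+C(\lfloor d/2\rfloor)+\bigO{nd^{\theta-1}}$. As
$\theta>2$, we get $C(n)=\bigO{n^\theta}$. Undoing costs the same, and the other
lines cost $\bigO{n^2}$. The recursion depth is $\bigO{\log n}$, and no field
element is kept on the stack.
\end{proof}

Since $\theta$ can be taken arbitrarily close to $\omega$,
Theorems~\ref{thm:dense} and~\ref{thm:upper} determine the exponent.

\begin{corollary}\label{cor:omega}
Over an infinite field, $\omega$ is the infimum of the numbers $\theta$ such
that the dense product $v\gets Av$ can be computed over-place, with $\bigO{1}$
work registers, in $\bigO{n^\theta}$ operations.
\end{corollary}

\section{Over-place sparse matrix-vector multiplication}\label{sec:sparse}

We now prove a superlinear bound that does not depend on the value of $\omega$.
We first bound the algebraic degree of the logarithmic derivatives of a
Jacobian determinant. We then construct a sparse determinant for which this
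degree is $n^{\Omega(n)}$.

\subsection{A degree bound with work registers}

Going through Theorem~\ref{thm:jac} would lose a factor $(s+1)^2$. We lose only
a logarithm, because the product of a vector of length $s$ by a scalar has a
graph of degree $s+1$, although it takes $s$ \MUL.

We use two elementary facts. First, let $V$ be an irreducible affine variety of
dimension $r$. The polynomials of degree at most $d$ induce on $V$ a space of
functions of dimension
\begin{equation}\label{eq:hilbert}
(\deg V+o(1))\,d^r/r!\qquad(d\to\infty).
\end{equation}
For $V=\{(h,\xi,h\xi)\}$, with $h$ a scalar and $\xi$ of length $s$, this space
has as a basis the monomials of degree at most $d$ in $h$ and at most $d$ in
$\xi$. There are $(d+1)\binom{d+s}{s}$ of them, so indeed $\deg V=s+1$.

The second fact concerns \emph{specialization}. Consider finitely many rational
functions in variables $z$ and in some parameters, written over a common
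denominator. Give values to some of the parameters, so that the denominator
remains nonzero. If the specialized functions are linearly independent over the
field of the remaining parameters, then the original ones are linearly
independent over the field of all the parameters, and over its algebraic
closure. Indeed, expand the numerators as polynomials in $z$. A maximal minor
of their coefficient matrix that is nonzero after specialization was nonzero
before.

\begin{proposition}\label{prop:degree}
Let $\F$ be infinite, and let $\Phi$ be computed over-place with $s$ work
registers and $M$ \MUL. Suppose that $F=\det\Jac\Phi$ is nonzero. Split the
variables as $x=(z,x')$, with $z=(z_1,\dots,z_r)$, and let $y_1,\dots,y_r$ be
variables from $x'$. Suppose that there are monomials $b_1,\dots,b_\Delta$ in
$z$ such that the functions
\begin{equation}\label{eq:indep}
b_i\prod_{p=1}^r\Bigl(\frac1F\frac{\partial F}{\partial y_p}\Bigr)^{\gamma_p}
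\qquad(1\le i\le\Delta,\ \gamma\in\N^r)
\end{equation}
are linearly independent over $\F(x')$. Then
\[
M\ge\frac{\log_2\Delta}{22+4\log_2(s+1)}.
\]
\end{proposition}
\begin{proof}
Apply Lemmas~\ref{lem:path} and~\ref{lem:hess}, and take $H_\eps$ and $f$
from~\eqref{eq:blocks}. Let $k$ be the algebraic closure of $\F(\eps,x')$, and
view $g_p=(\partial f/\partial y_p)/f$ as an element of $k(z)$. By
specialization at $\eps=0$, the functions $b_ig^\gamma$ are linearly independent
over $k$. We construct a variety of small degree, parametrized by $z$, that has
the $z_j$ and the $g_p$ among its coordinates.

\emph{A formula for $g$.} Let $X$ consist of the first $s$ columns of
$H_\eps^{-1}$, and let $Y=\begin{bmatrix}I_s&-BU^{-1}\end{bmatrix}$. Multiplying
by $H_\eps$ on the left verifies the classical identity (see~\cite{Asp59})
\[
H_\eps^{-1}=XY+\begin{bmatrix}0&U^{-1}\\0&0\end{bmatrix}.
\]
Write $X_j$ for row $j$ of $X$ and $Y_i$ for column $i$ of $Y$. Let $\Pi$ be the
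set of variable positions. For $\pi=(i,j)\in\Pi$, let $h_\pi=(H_\eps)_{ij}$ and
$c_\pi=(H_\eps^{-1})_{ji}$. Since $i\le j+s$ and $U^{-1}$ is upper triangular,
\begin{equation}\label{eq:c}
c_\pi=X_jY_i\quad\text{if }i<j+s,\qquad\qquad
h_\pi\,(c_\pi-X_jY_i)=1\quad\text{if }i=j+s.
\end{equation}
Jacobi's formula for the derivative of a determinant gives
$g_p=\sum_{\pi\in\Pi}c_\pi\,\partial h_\pi/\partial y_p$.

\emph{The equations.} Now take $z,h,c,g,X,Y$ as coordinates of an affine space
over $k$. Add, for each $\pi\in\Pi$, two vectors of coordinates $X'_\pi$ and
$Y'_\pi$ of length $s$. Impose the following conditions.
\begin{enumerate}
\item The point $(z,c,h,g)$ lies in the closure of the graph of the map
\[
(z,c)\mapsto\Bigl((h_\pi(z))_\pi,\
\bigl(\textstyle\sum_\pi c_\pi\,(\partial h_\pi/\partial y_p)(z)\bigr)_p\Bigr).
\]
With the $c_\pi$ as indeterminates, $\sum_\pi c_\pi h_\pi$ costs $5M$ \MUL{}
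over $\F(\eps)$. Its derivatives then cost $15M$, and the $h_\pi$ cost $3M$. By
the degree bound, this condition has degree at most $2^{18M}$.
\item For each $\pi=(i,j)\in\Pi$, we have $X'_\pi=h_\pi X_j$ and
$Y'_\pi=h_\pi Y_i$. These are at most $4M$ conditions, each of degree $s+1$.
\item The product $H_\eps X$ equals the first $s$ columns of the identity, the
first $s$ columns of $Y$ form $I_s$, and all but the last $s$ columns of
$YH_\eps$ vanish. In these equations, each product by a variable entry is
replaced by $X'_\pi$ or $Y'_\pi$. They are then affine over $k$.
\item The equations~\eqref{eq:c} hold. There are at most $2M$ of them, each of
degree at most $3$.
\end{enumerate}
By the B\'ezout inequality, the solution set has degree at most
\[
2^{18M}(s+1)^{4M}3^{2M}\le\bigl(2^{22}(s+1)^4\bigr)^M.
\]

\emph{The main component.} Let $\mathcal U\subseteq k^r$ be the nonempty open
set on which all the $h_\pi$ and $\partial h_\pi/\partial y_p$ are defined and
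$\det U\cdot\det H_\eps\ne0$. Above each $z\in\mathcal U$ there is exactly one
solution. Indeed, condition~1 fixes $h$, conditions~2 and~3 fix $X,Y,X',Y'$,
condition~4 fixes $c$, and condition~1 then gives $g=g(z)$. This solution is a
regular function of $z$. The solutions above $\mathcal U$ therefore form an
irreducible open subset of the solution set. Its closure $V$ is a component of
dimension $r$, so $\deg V\le(2^{22}(s+1)^4)^M$.

Let $d_0$ be the largest degree of a $b_i$. The products $b_ig^\gamma$ with
$|\gamma|\le d-d_0$ are polynomials of degree at most $d$ in the coordinates,
and they are linearly independent on $V$. There are $\Delta\binom{d-d_0+r}{r}$
of them. By~\eqref{eq:hilbert}, $\Delta\le\deg V$.
\end{proof}

\subsection{3 entries per row and $n\log n$ multiplications}

The logarithmic derivatives of $\det A$ are entries of $A^{-1}$. If $I-A$ is the
weighted adjacency matrix of an acyclic graph, these entries are sums over
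paths, and they are monomials when the paths are unique. So we want a graph with
as many long unique paths as arcs, up to a constant factor, in which these paths
overlap little. We use the alternating construction that Hesse~\cite{Hes03}
introduced for lower bounds on shortcuts.

Let $\ell\ge2$ and $m=\ell^{12}$. In the group
$\Gamma=\Z/\ell^2\Z\times\Z/\ell^3\Z$, let $\Sigma=\{(t,t^2):0\le t<\ell\}$. The
graph $G$ has vertices $(i,a,b)$, with $0\le i\le2\ell$ and $a,b\in\Gamma$. For
$0\le i<\ell$ and $\sigma,\tau\in\Sigma$, it has the arcs
\begin{align*}
(2i,a,b)&\to(2i+1,a+\sigma,b)&&\text{(first kind),}\\
(2i+1,a,b)&\to(2i+2,a,b+\tau)&&\text{(second kind),}\\
(2\ell,a+\ell\sigma,b+\ell\tau)&\to(0,a,b)&&\text{(return arcs).}
\end{align*}
There are $m$ arcs of each type. Those of the first two types are the
\emph{forward} arcs. The return arcs are indexed by the tuples
$p=(a,b,\sigma,\tau)$. The \emph{route} of $p$ is the forward path that starts
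at $(0,a,b)$ and uses the steps $\sigma$ and $\tau$ alternately, $\ell$ times
each. Let $E$ be the $m\times m$ incidence matrix whose rows are the routes and
whose columns are the arcs of the first kind.

\begin{lemma}\label{lem:routes}
Each route is the only forward path between its endpoints. The matrix $E$ has
$\ell$ ones in each row and in each column, and two distinct rows have at most
one common one.
\end{lemma}
\begin{proof}
Suppose that $\sum_{i=1}^{\ell}(t_i,t_i^2)=\ell\,(t,t^2)$ in $\Gamma$. On both
sides, the coordinates are nonnegative integers smaller than $\ell^2$ and
$\ell^3$ respectively. So the equality holds in $\Z^2$, and
$\sum_i(t_i-t)^2=0$. Applied to the steps of each kind, this proves uniqueness.

A route has $\ell$ arcs of the first kind. Such an arc determines $i$, $\sigma$,
$a$ and $b+i\tau$, so it lies on exactly one route for each $\tau\in\Sigma$.
Suppose that two routes, with second steps $\tau$ and $\tau'$, share their arcs
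of the first kind at $i\ne i'$. Then $(i-i')(\tau-\tau')=0$ in $\Gamma$. The
first coordinate is an integer of absolute value less than $\ell^2$, so it is
zero. Hence $\tau=\tau'$, and the routes coincide.
\end{proof}

The next lemma is the trace argument of Chazelle and Lvov~\cite{CL01}.

\begin{lemma}\label{lem:minor}
Over $\Z$, the matrix $E$ has a minor of absolute value
$\Delta\ge2^{-m}(\ell/2)^{m/16}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:routes}, each row of $EE^{\intercal}$ has $\ell$ on the
diagonal, $\ell^2-\ell$ ones, and zeros elsewhere. Its eigenvalues
$\lambda_i\ge0$ thus satisfy $\sum\lambda_i=m\ell$ and
$\sum\lambda_i^2\le2m\ell^2$. Suppose that exactly $r$ of them are at least
$\ell/2$. Their sum is at least $m\ell/2$, and it is at most $\ell\sqrt{2rm}$ by
the Cauchy--Schwarz inequality. Hence $r\ge m/8$, and the $r$-th elementary
symmetric function of the $\lambda_i$ is at least $(\ell/2)^{m/8}$. By the
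Cauchy--Binet formula, this function is the sum of the squares of the
$r\times r$ minors of $E$. There are at most $4^m$ such minors.
\end{proof}

It remains to reduce the out-degrees to two. Order the arcs that leave each
vertex $w$ of $G$, and let $\hat w$ be the first of them. We define a pattern
whose rows and columns are indexed by the $3m$ arcs of $G$. The row of an arc
$e:w\to w'$ contains
\begin{itemize}
\item the diagonal position $(e,e)$;
\item a \emph{link} $(e,e')$, where $e'$ is the next arc leaving $w$, if there
is one;
\item the position $(e,\widehat{w'})$, whose entry we denote by $A_e$.
\end{itemize}
In other words, each vertex is replaced by a directed chain, and one of its arcs
leaves from each node of the chain. For large $n$, take the largest $\ell$ with
$3\ell^{12}\le n$ and add $n-3m$ diagonal positions. This defines an $n\times n$
pattern $\mathcal P_n$ with at most three positions per row.

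\begin{theorem}\label{thm:sparse}
Let $\F$ be infinite. Any over-place algorithm for $v\gets Av$ on the matrices
of pattern $\mathcal P_n$, with $s$ work registers and any number of catalytic
registers, performs
\[
\Omega\Bigl(\frac{n\log n}{\log(s+2)}\Bigr)\ \MUL.
\]
The implied constant is absolute.
\end{theorem}
\begin{proof}
Here $F=\det\Jac\Phi=\det A$. Let $E_{IJ}$ be the $r\times r$ submatrix given by
Lemma~\ref{lem:minor}. So $I$ is a set of return arcs, identified with their
routes, and $J$ is a set of arcs of the first kind. Take $z=(A_e)_{e\in J}$ and
$y=(A_p)_{p\in I}$. The rows of $E_{IJ}$ generate a sublattice of index $\Delta$
in $\Z^J$. Choose representatives $\beta_1,\dots,\beta_\Delta\in\N^J$ of its
cosets, and let $b_i=z^{\beta_i}$.

To check that the functions~\eqref{eq:indep} are independent, we specialize all
the entries of $A$ other than $z$. Set the diagonal to $1$ and the links to
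$-1$. Set $A_e=0$ for the return arcs, and $A_e=-1$ for the forward arcs outside
$J$. Then $I-A$ is the weighted adjacency matrix of an acyclic graph. Hence $F$
becomes $1$, and $A^{-1}$ becomes $\sum_{j\ge0}(I-A)^j$.

Let $p:w\to w'$ be a return arc in $I$. Then
$(\partial F/\partial y_p)/F=(A^{-1})_{\widehat{w'},p}$. The paths from
$\widehat{w'}$ to $p$ in the acyclic graph correspond bijectively to the forward
paths from $w'$ to $w$ in $G$. By Lemma~\ref{lem:routes}, the only such path is
the route of $p$. Therefore $(\partial F/\partial y_p)/F$ becomes
$\pm\prod_{e\in J}z_e^{E_{pe}}$, and the functions~\eqref{eq:indep} become
\[
\pm z^{\beta_i+\gamma E_{IJ}}.
\]
These monomials are pairwise distinct, because the $\beta_i$ lie in distinct
cosets and $\det E_{IJ}$ is a nonzero integer. They are thus linearly
independent in any characteristic.

By specialization, Proposition~\ref{prop:degree} applies. With
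Lemma~\ref{lem:minor}, it gives
\[
M\ge\frac{m\,(\log_2\ell-17)}{16\,\bigl(22+4\log_2(s+1)\bigr)}.
\]
Finally, $m=\Theta(n)$ and $\log\ell=\Theta(\log n)$.
\end{proof}

\begin{remark}
The same independence, combined with the derivative inequality, the degree bound
and~\eqref{eq:hilbert}, gives $\Delta\le2^{3L}$ for any straight-line program
that computes $\det A$ with $L$ \MUL. So the determinant of pattern
$\mathcal P_n$ itself requires $\Omega(n\log n)$ \MUL, whatever the memory.
\end{remark}

\begin{remark}
Among patterns whose determinant is not identically zero, two positions per row
would not be enough. After a permutation of $v$, such a pattern contains the
diagonal. Row $i$ then reads $v_i$ and at most one other entry $v_{\phi(i)}$.
Update each $v_i$ before $v_{\phi(i)}$, and break each cycle of $\phi$ by saving
one entry. This is a straight-line program with $\bigO{n}$ operations and
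$\bigO{1}$ work registers. A Boolean analogue
is~\cite[Theorem~1.6]{CGMPS25}.
\end{remark}

Table~\ref{tab:cmp} compares our bounds with the costs of three neighbouring
tasks. In its second row, the product is formed in the work registers and copied
back. In the third, each $A_{ij}$ is replaced by $A_{ij}v_j$ and the rows are
summed into $v$. The extra cost thus disappears as soon as one drops the
overwriting of $v$, the limit on work registers, or the restoration of $A$.

\begin{table}[htbp]\centering
\caption{Number of \MUL{} for a matrix-vector product over an infinite field.}
\label{tab:cmp}
\begin{tabular}{lcccc}
\toprule
Operation & Work registers & Matrix $A$ & Dense & Pattern $\mathcal P_n$\\
\midrule
$c\pe Av$ & $1$ & read-only & $\le n^2$ & $\le3n$\\
$v\gets Av$ & $n+1$ & read-only & $\le n^2$ & $\le3n$\\
$v\gets Av$ & $0$ & destroyed & $\le n^2$ & $\le3n$\\
$v\gets Av$ & $\bigO{1}$ & restored
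  & exponent $\omega$ (Cor.~\ref{cor:omega})
  & $\Omega(n\log n)$ (Thm.~\ref{thm:sparse})\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Over an infinite field, an over-place algorithm with $\bigO{1}$ work registers
costs at least a constant fraction of its Jacobian determinant. For an
accumulation this determinant is $1$, which is consistent with the general
transformation of~\cite{DG24a}. For $v\gets Av$ it is $\det A$, and
Theorem~\ref{thm:sparse} rules out any similar transformation that preserves the
number of multiplications up to a constant factor.

We do not know whether these bounds hold over a fixed finite field. We also do
not know whether the dense product keeps the exponent $\omega$ with polynomially
many work registers, say $n/2$, nor whether the bound for $\mathcal P_n$ is
tight.

\end{document}
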